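# RESONANCES AND SHARP ERROR ESTIMATES IN THE APPROXIMATE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximate Maximum Principle (AMP) says that optimal controls of Euler approximations to a nonconvex control problem maximize the Hamilton-Pontryagin function up to an error that vanishes uniformly with the stepsize $h$. Under endpoint constraints it is known to hold when the discrete optimal controls are proper, and it can fail otherwise. We replace properness by an arithmetic condition on the limiting process. For smooth data and any compact control set, the AMP holds if the jumps of this process generate a dense subgroup of the constraint space. For finite control sets and bang-bang limits of full rank, this condition is also necessary for the AMP to hold for all costs and constraint perturbations, apart from one explicit degenerate case. We then study finite control sets and regular bang-bang solutions with $s$ switches and $m\ge1$ active constraints, perturbed in proportion to $h$. If $s>m$, then for almost all switching times and jump ratios the error in the AMP is at most $h^{(s-m)/(s+m)-o(1)}$, and this exponent cannot be improved in general. For the same data the optimal value contains a term of order $h^{2s/(s+m)}$, whose coefficient has a limit law in logarithmic density described by a random lattice. If $s=m$, the approximations are governed by a group problem of Gomory type, and the AMP can fail for all optimal controls along every set of meshes of positive density.

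**Key words.** optimal control, discrete approximations, approximate maximum principle, needle variations, bang-bang controls, group relaxation, Diophantine approximation

**AMS subject classification.** 49K15, 49M25, 49K30, 90C10, 11K60.

## 1 Introduction and Preliminaries

We study when, and how accurately, the Pontryagin Maximum Principle survives the time discretization of a *nonconvex* control system with *endpoint constraints*. The underlying problem is

$$(P)\qquad\begin{cases}\text{minimize }\varphi_0(x(1))\ \text{ subject to}\\ \dot x(t)=f(x(t),u(t)),\quad u(t)\in U\quad\text{a.e. }t\in[0,1],\quad x(0)=x_0\in\mathbb R^n,\\ \varphi_i(x(1))\le0,\quad i=1,\dots,m.\end{cases}$$

Here $U$ is a compact metric space, $f$ and $\partial f/\partial x$ are continuous, $|f(x,u)|\le C(1+|x|)$, and $\varphi=(\varphi_0,\dots,\varphi_m)$ is $C^1$. Time dependence and integral costs are included by adding state variables. With $h:=1/N$ and nodes $t_k:=kh$, the Euler approximations of $(P)$ are

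$$(P_N)\qquad\begin{cases}\text{minimize }\varphi_0(x_N)\ \text{ subject to}\\ x_{k+1}=x_k+hf(x_k,u_k),\quad u_k\in U,\quad k=0,\dots,N-1,\\ \varphi_i(x_N)\le\gamma_{iN},\quad i=1,\dots,m,\end{cases}$$

where $\gamma_{iN}\to0$. Let $V$ and $V_N$ be the optimal values. Write $f_v:=f(\cdot,v)$ and $\Phi_N(u):=\varphi(x_N)$. Along a discrete process define matrices $\Psi_k$ and vectors $a_N(k,v)\in\mathbb R^{1+m}$ by

$$\Psi_N=\nabla\varphi(x_N),\quad\Psi_k=\Psi_{k+1}\big(I+h\nabla f_{u_k}(x_k)\big),\quad a_N(k,v):=\Psi_{k+1}(f_v-f_{u_k})(x_k).$$

The adjoint trajectory for a multiplier $\mu\in\mathbb R^{1+m}$ is $p_k=-\Psi_k^*\mu$. For $H(x,p,v):=\langle p,f_v(x)\rangle$, the *error in the maximum condition* is

$$\varepsilon(u,\mu):=\max_{k,v}\big[H(x_k,p_{k+1},v)-H(x_k,p_{k+1},u_k)\big]=\max_{k,v}\big[-\langle\mu,a_N(k,v)\rangle\big].$$

Its least possible value is $\varepsilon(u):=\min\{\varepsilon(u,\mu)\mid\mu\ge0,\ |\mu|=1\}$.

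Without convexity, this error may be positive at an optimal control. Gabasov and Kirillova [8] showed that it tends to zero when $m=0$. For constrained problems Mordukhovich [13] proved the following.

APPROXIMATE MAXIMUM PRINCIPLE. *Let $\bar u^N$ be optimal for $(P_N)$. Suppose that this sequence is* PROPER: *along any subsequence, for any nodes $k=k(N)$ and any fixed $q$, the distance from $\bar u^N_k$ to $\bar u^N_{k+q}$, or that to $\bar u^N_{k-q}$, tends to zero. Then there are unit vectors $\mu^N\ge0$ such that*

$$\varepsilon(\bar u^N,\mu^N)\to0,\qquad\mu^N_i\big(\Phi_{N,i}(\bar u^N)-\gamma_{iN}\big)=O(h),\quad i=1,\dots,m.\tag{1.1}$$

*Constraints $|\varphi_i(x_N)|\le\delta_{iN}$, with multipliers of either sign, are allowed if $h/\delta_{iN}\to0$.*

Mordukhovich and Shvartsman [14] obtained the error $O(h)$ for $m=0$ under additional assumptions, and they treated nonsmooth endpoint functions in [14, 15]. They also showed that properness cannot simply be omitted [14, Example 2.1].

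This leaves the stability question open for a given constrained problem, since properness concerns the unknown discrete solutions and (1.1) comes with no rate. Moreover, the example just cited rests on a tie. Moving its exceptional node to $t=0$ gives other optimal controls, which do satisfy (1.1). We show that both the validity of the AMP and its rate are arithmetic properties of the solution to $(P)$.

First, the AMP holds with no properness if the limiting process is *nonresonant*, meaning that the effects of its jumps on the constraints generate a dense subgroup of $\mathbb R^m$ (Theorem 2.2). For finite $U$ and bang-bang limits of full rank there is a converse, outside one degenerate case (Theorem 5.3).

Second, let $U$ be finite, let the data be $C^\infty$, and let $\gamma_{iN}=\gamma_ih$. Suppose that $(P)$ has a *regular* bang-bang solution (Definition 3.1) with $s$ switches and $m\ge1$ active constraints. Then $s\ge m$. If $s>m$, then for almost all switching times and jump ratios

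$$h^{\frac{s}{s+m}}\lesssim\varepsilon(\bar u^N)\lesssim h^{\frac{s-m}{s+m}},\qquad V_N=V+\kappa h+\Gamma_N\,h^{\frac{2s}{s+m}}.$$

The inequalities are understood in logarithmic density, and $\Gamma_N$ has a limit law on $(0,\infty)$ in the same sense. Each bound is the exact order on a nonempty class of problems defined by strict sign conditions (Theorem 4.3). For two switches and one constraint, the worst typical error is thus $h^{1/3}$.

Third, if $s=m$, the process is always resonant. For rationally independent $1$ and switching times, we identify the term of order $h$ in $V_N$, in density. We also decide the validity of the AMP, except in a borderline case, by a dominance test on the continuous-time needle vectors (Theorem 5.1).

Let us indicate the closest related work. Approximation of relaxed trajectories to order $h$ is established in [17, 18]. First-order estimates for bang-bang problems with *convex* control sets are given in [2]. A commensurability obstruction to sampled reachability appears in [5]. Our regularity assumptions are of the kind used in the second-order theory of [1, 16]. Group relaxations and their periodic value functions are due to Gomory [9] and Gomory and Johnson [10]. Binary programs with independent random coefficients have integrality gaps $O(h^2\log^2h)$ in our scaling [4, 7], which is smaller than the fluctuations found here for smooth coefficients. For $m=1$, the exponent $2s/(s+1)$ is the familiar scale of lattice-free caps of a smooth convex body; cf. [3]. We use diagonal flows on lattices in the manner of Dani [6], together with an equidistribution theorem from [12].

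Section 2 treats nonresonant processes. Section 3 develops the main tool, an expansion obtained by *sorting* a discrete control near each switch. Section 4 contains the sharp estimates, and Section 5 deals with resonance.

For $y\in\mathbb R^{1+m}$ we write $y=(y_0,y^c)$ and call $y^c\in\mathbb R^m$ the *constraint part*; the same notation is used for matrices. Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)$, and $c,C$ are positive constants independent of $N$. Statements about sequences apply to subsequences as well.

Two standard facts will be used. Replacing one value $u_k$ by $v$ changes $\Phi_N$ by

$$h\,a_N(k,v)+o(h),\tag{1.2}$$

uniformly in $u,k,v$. Also, every sequence of discrete controls has a subsequence *converging to a relaxed process* $(\bar x,\nu)$; cf. [19]. This means that $h\sum_k\delta_{(t_k,u_k)}$ converges weakly to $\nu=dt\otimes\nu_t$. In that case $x_k-\bar x(t_k)$ and $\Psi_k-\Psi(t_k)$ tend to zero uniformly, where

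$$\dot{\bar x}=\int f_v(\bar x)\,d\nu_t(v),\qquad\dot\Psi=-\Psi\int\nabla f_v(\bar x)\,d\nu_t(v),\qquad\Psi(1)=\nabla\varphi(\bar x(1)).$$

Changes at $o(N)$ nodes do not affect the limit.

## 2 AMP for Nonresonant Processes

Properness allows a profitable needle variation to be repeated at neighboring nodes. We use such a variation only once and repair the constraints elsewhere.

**Definition 2.1 (nonresonance).** *The* JUMP VECTORS *of a relaxed process $(\bar x,\nu)$ are the vectors $\Psi(t)(f_v-f_{v'})(\bar x(t))$ for which $(t,v)$ and $(t,v')$ both belong to the support of $\nu$. The process is* NONRESONANT *if their constraint parts generate a dense subgroup of $\mathbb R^m$.*

The definition does not involve the cost. For $m=1$ it is satisfied if two jumps have an irrational ratio of constraint parts. It is also satisfied if there is a chattering arc between two control values along which the constraint part of the jump is not constant.

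**Theorem 2.2 (AMP without properness).** *Let optimal controls $\bar u^N$ of $(P_N)$ converge to a nonresonant process. Some of the constraints may be replaced by $|\varphi_i(x_N)|\le\delta_{iN}$, provided that $\liminf\delta_{iN}/h>0$. Then there is $\lambda\in\mathbb R^{1+m}$ with $\lambda_0=1$ such that $\varepsilon(\bar u^N,\lambda)\to0$. For every one-sided constraint,*

$$\lambda_i\ge0,\qquad\lambda_i\big(\Phi_{N,i}(\bar u^N)-\gamma_{iN}\big)=o(h).$$

**Proof.** Let $G\subset\mathbb R^{1+m}$ be the group generated by the jump vectors. These vectors form a symmetric set, so each $y\in G$ is a finite sum of them. For large $N$, any neighborhood of a point in the support of $\nu$ contains at least $cN$ points $(t_k,\bar u^N_k)$. By (1.2) and a diagonal argument, we can therefore change $\Phi_N$ by $hy+o(h)$ by altering a bounded number of nodes, while avoiding any one prescribed node.

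Call a box $O=\{y\in\mathbb R^m\mid0<e_iy_i<c\}$, $e_i=\pm1$, *admissible* along a subsequence if, for each $y\in O$, adding $hy+o(h)$ to $\Phi_N^c(\bar u^N)$ eventually preserves feasibility. Every subsequence has a further subsequence with an admissible box. Indeed, take $e_i=-1$ for a one-sided constraint, and let $e_i$ point to the farther end of $[-\delta_{iN},\delta_{iN}]$ for a two-sided one.

Let $O$ be admissible, and let $b$ be zero or a limit of vectors $a_N(k_N,v_N)$ along the same subsequence. By optimality,

$$\text{there is no }y\in b+G\text{ with }y_0<0\text{ and }y^c\in O.\tag{2.1}$$

We claim that $G$ does not span $\mathbb R^{1+m}$. Otherwise $G$ contains a lattice of full rank. By Minkowski's theorem, every tube $\{|y^c|<\delta\}$ contains infinitely many points of this lattice, and by symmetry their coordinates $y_0$ are unbounded below. Adding these points to a fixed $g\in G$ with $g^c\in O$ contradicts (2.1) with $b=0$.

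Thus $G\subset\lambda^\perp$ for some $\lambda\ne0$. Since the constraint parts are dense in $\mathbb R^m$, we have $\lambda_0\ne0$. We normalize $\lambda_0=1$, which determines $\lambda$ uniquely. The map $y\mapsto y^c$ is an isomorphism of $\lambda^\perp$ onto $\mathbb R^m$, so $G$ is dense in $\lambda^\perp$. Hence (2.1) holds with $\lambda^\perp$ in place of $G$.

If $\varepsilon(\bar u^N,\lambda)\not\to0$, some limit $b$ satisfies $\langle\lambda,b\rangle<0$. Any $y\in b+\lambda^\perp$ with $y^c\in O$ small enough then has $y_0<0$, a contradiction.

Finally, (2.1) with $b=0$ gives $\sum_{i\ge1}\lambda_iy_i\le0$ on $O$, so $e_i\lambda_i\le0$ for each $i$. This proves the sign conditions. If a one-sided constraint has slack at least $ch$ along a subsequence, then $e_i=1$ is admissible too, and so $\lambda_i=0$. □

## 3 Regular Bang-Bang Processes

From now on $U$ is finite, $f_v$ and $\varphi$ are $C^\infty$, $m\ge1$, and the constraints are one-sided. Except in Theorem 5.3, we take $\gamma_{iN}=\gamma_ih$ for a fixed $\gamma\in\mathbb R^m$, possibly zero.

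Let $\bar u(t)=v_j$ on $[\tau_j,\tau_{j+1})$, where $0=\tau_0<\tau_1<\dots<\tau_{s+1}=1$ and $v_{j-1}\ne v_j$. Put $\tau=(\tau_1,\dots,\tau_s)$. For $\sigma\in\mathbb R^s$ near $\tau$, let $u^\sigma$ be the control with the same values and with switching times $\sigma$. Let $F(\sigma)$ be the resulting vector $\varphi(x(1))$.

The *needle vectors* of $\bar u$ are

$$a(t,v):=\Psi(t)(f_v-f_{\bar u(t)})(\bar x(t)),$$

together with their one-sided limits in $t$. They form a compact set. Near the $j$th switch we denote $v_{j-1}$ and $v_j$ by the symbols $-$ and $+$. With $[f,g]:=\nabla g\,f-\nabla f\,g$ and $g_j:=[f_+,f_-]$, define

$$a_j:=\Psi(f_--f_+),\qquad c_j:=\Psi g_j,\qquad\alpha_j^\pm:=\Psi[f_\pm,g_j],$$

all evaluated at $\tau_j$ and $\bar x(\tau_j)$. These are the value, the derivative, and the one-sided second derivatives at $\tau_j$ of the function $\Psi(t)(f_--f_+)(\bar x(t))$. The jump vectors are $0$ and $\pm a_j$, and $A:=\nabla F(\tau)$ has columns $a_j$.

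**Definition 3.1 (regular, rigid, and fragile solutions).** *The control $\bar u$ is* REGULAR *if the following hold.*

**(H1)** *It is the only optimal control of the relaxed problem, and all $m$ constraints are active.*

**(H2)** *The matrix $A^c$ has rank $m$, and $A^*\lambda=0$ for a vector $\lambda>0$ with $\lambda_0=1$.*

**(H3)** *We have $\langle\lambda,c_j\rangle>0$ for all $j$. Also $\langle\lambda,a(t,v)\rangle>0$ whenever $v\ne\bar u(t)$, except at the pairs $(\tau_j,v_{j-1})$.*

**(H4)** *The Hessian of $\langle\lambda,F\rangle$ at $\tau$ is positive definite on $\ker A$.*

*A regular control is* RIGID *if $c_j>0$ for all $j$. It is* FRAGILE *if some $c_j$ has a negative cost component and, for every $j$, either $\alpha_j^+,\alpha_j^->0$ or $\alpha_j^+,\alpha_j^-<0$.*

**Example 3.2 (all switching data occur).** *Let $s\ge m\ge1$. Any switching times $\tau$ and any matrix $A^c$ of rank $m$ occur for a rigid solution and for a fragile solution of linear problems.*

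**Proof.** Take $\dot x=u\,b(t)\in\mathbb R^{1+m}$, $x(0)=0$, $U=\{0,1\}$, and $\lambda=\mathbf 1$. Let $\langle\lambda,b\rangle$ have simple zeros at the points $\tau_j$ and no other zeros. Put $\bar u=1$ where this function is negative and $\bar u=0$ where it is positive, and let $\varphi(x)=x-\bar x(1)$.

If $e_j$ is the sign of $\langle\lambda,\dot b(\tau_j)\rangle$, then

$$a_j=e_jb(\tau_j),\qquad c_j=e_j\dot b(\tau_j),\qquad\alpha_j^\pm=e_j\ddot b(\tau_j).$$

These vectors can be prescribed freely subject to $\langle\lambda,a_j\rangle=0$ and $\langle\lambda,c_j\rangle>0$. Conditions (H2) and (H3) are immediate. Condition (H1) holds because $\bar u$ is the only relaxed minimizer of $\langle\lambda,\varphi\rangle$. The Hessian in (H4) is diagonal with entries $\langle\lambda,c_j\rangle$. □

For the rest of this section $\bar u$ is regular. We identify a continuous-time control with its values at the nodes. We write $u^N\to\bar u$ if $u^N$ differs from $\bar u$ at $o(N)$ nodes.

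If $u$ differs from $\bar u$ at $q$ nodes, Gronwall's inequality gives

$$|x_k-\bar x(t_k)|+|\Psi_k-\Psi(t_k)|\le Ch(q+1).\tag{3.1}$$

The same estimate holds with $u^\sigma$ as the reference control, uniformly for $\sigma$ near $\tau$. The remainder in (1.2) is now $O(h^2)$.

An *exchange* replaces the values $(-,+)$ at nodes $k,k+1$ by $(+,-)$. It changes $x_{k+2}$ by $h^2g_j(x_k)+O(h^3)$, and hence it changes $\Phi_N$ by

$$h^2\Psi_kg_j(x_k)+O(h^3).\tag{3.2}$$

For every smooth vector field $g$, Taylor's formula gives

$$\Psi_{k+1}g(x_{k+1})-\Psi_kg(x_k)=h\Psi_k[f_{u_k},g](x_k)+O(h^2).\tag{3.3}$$

After $t/h$ steps, Euler's method for a smooth vector field equals the exact flow plus $he(t,x)+O(h^2)$, with $e$ smooth and locally uniformly in $(t,x)$; see [11, Section II.8]. Composing over the arcs, we get

$$\Phi_N(u^\sigma)=F(\sigma)+hF_1(\sigma)+O(h^2),\qquad\sigma\in h\mathbb Z^s,\tag{3.4}$$

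with $F_1$ smooth. Choose $\zeta\in\mathbb R^s$ with $A^c\zeta=\gamma-F_1(\tau)^c$, and put

$$\kappa:=(A\zeta+F_1(\tau))_0,\qquad Y(u):=\Phi_N(u)-(V+\kappa h,\ \gamma h).$$

Problem $(P_N)$ then consists in minimizing $Y_0$ subject to $Y^c\le0$.

We now describe the sorting. The $j$th *window* is $[\tau_j-w,\tau_j+w]$, where $0<w\le w_0$. The number $w_0$ is so small that the windows are disjoint subsets of $(0,1)$. We also require that the strict signs assumed for $\langle\lambda,c_j\rangle$, $c_j$, or $\alpha_j^\pm$ persist when these expressions are evaluated along $\bar x$ in the window. Constants may depend on $w$ unless stated otherwise.

A node is a *spike* of $u$ in either of two cases: it lies outside the windows and $u_k\ne\bar u(t_k)$, or it lies in a window and $u_k\notin\{-,+\}$. Let $M_0$ be the number of spikes. Reset each spike to $\bar u(t_k)$. The $j$th window now carries a word in $-$ and $+$, to which we attach the following data.

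- $M_j$ is the number of *inversions*, that is, of pairs of nodes with a $+$ before a $-$.
- If $M_j>0$, the *mixing zone* runs from the first $+$ to the last $-$, and $W_j$ is its length in time. Otherwise $W_j=0$.
- $\sigma_j$ is the first $+$ node after the word is sorted into the form $-\cdots-+\cdots+$.

Finally put

$$z:=\sigma-\tau-h\zeta,\qquad W:=\max_jW_j,\qquad E:=hM_0+h^2\sum_{j=1}^sM_j.$$

**Lemma 3.3 (sorting expansion).** *Let $u^N\to\bar u$. Then $z\to0$, $E\to0$, $W_j\le hM_j$, and*

$$Y(u^N)=Az+\tfrac12\nabla^2F(\tau)(z,z)+Z+O(h^2+h|z|+|z|^3),\tag{3.5}$$

$$Z=h\sum_{\rm spikes}\big(a(t_k,u_k)+o(1)\big)+h^2\sum_{j=1}^sM_j\big(c_j+O(W_j)+o(1)\big).\tag{3.6}$$

*The terms $o(1)$ are uniform over the spikes, and the constant in $O(W_j)$ does not depend on $w$. For large $N$ we have $|Z|\le CE$ and $\langle\lambda,Z\rangle\ge cE$.*

**Proof.** Let $q=o(N)$ be the number of nodes at which $u^N\ne\bar u$. Counting the symbols $-$ in each window gives $|z|\le Ch(q+1)$. Each inversion contains a node of disagreement, so $M_j\le qN$ and $E\to0$. The two ends of a mixing zone form an inversion, and every node between them forms an inversion with one of the ends. Thus $W_j\le hM_j$.

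Put $Z:=\Phi_N(u^N)-\Phi_N(u^\sigma)$. Then (3.5) follows from (3.4). We pass from $u^N$ to $u^\sigma$ by resetting the spikes one at a time and then undoing exactly $M_j$ exchanges in the $j$th mixing zone. None of these steps increases the number of disagreements with $\bar u$, so (3.1) applies to all intermediate controls. Each exchange takes place within $W_j+o(1)$ of $\tau_j$. Summing (1.2) and (3.2) gives (3.6).

By (H3) and compactness, each spike contributes at least $ch$ to $\langle\lambda,Z\rangle$. By the choice of $w_0$, each exchange contributes at least $ch^2$. □

The errors in (3.6) are *relative* to the individual terms. This makes the expansion useful at all scales between $h^2$ and $h$.

**Lemma 3.4 (growth).** *Let $u^N\to\bar u$ be feasible, and let $Y_0(u^N)\le\Delta_N$ with $\Delta_N\ge h^2$. Then, for large $N$,*

$$|z|^2+|Az|+E+|Y|\le C\Delta_N.\tag{3.7}$$

*Optimal controls of $(P_N)$ exist for large $N$, converge to $\bar u$, and satisfy (3.7) with $\Delta_N=Ch$.*

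**Proof.** Since $\lambda>0$ and $Y^c\le0$, we have $\langle\lambda,Y\rangle\le\Delta_N-c|Y^c|$. Lemma 3.3 therefore gives

$$\tfrac12\langle\lambda,\nabla^2F(\tau)(z,z)\rangle+cE+c|Y^c|\le\Delta_N+C(h^2+h|z|+|z|^3),$$

$$|Az|\le C|A^cz|\le C\big(|Y^c|+E+|z|^2+h^2\big).$$

By (H4), the quadratic term in the first line is at least $c|z|^2-C|Az|^2$. The right side of the second line tends to zero, so its square can be absorbed. So can $|z|^3$ and, by Young's inequality, $h|z|$. We obtain $|z|^2+E+|Y^c|\le C\Delta_N$. The second line and (3.5) then bound $|Az|$ and $|Y_0|$.

By (H2), there is $\sigma\in h\mathbb Z^s$ with $|z|\le Ch$ and $A^cz\le-h\mathbf 1$. For large $N$ the control $u^\sigma$ is feasible and has $Y_0\le Ch$. Hence optimal controls exist, and each of their relaxed limits is feasible with cost at most $V$. By (H1) this limit is $\bar u$. For finite $U$ this means that $\bar u^N\to\bar u$ in the above sense. □

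**Lemma 3.5 (geometry of the error).** *Let $u^N\to\bar u$.*

(a) *If there are no spikes, then $\varepsilon(u^N,\lambda)\le C(h+|z|+W)$.*

(b) *If $\varepsilon_N:=\varepsilon(u^N)\to0$, then for large $N$ there are no spikes, and*

$$W\le C(\varepsilon_N+h),\qquad|z|\le C(\varepsilon_N+h+|Az|).$$

**Proof.** (a) Put $\ell:=h+|z|+W$. All disagreements with $\bar u$ lie within $C\ell$ of the switching times. By (3.1),

$$a_N(k,v)=a(t_k,v)-a(t_k,u_k)+O(\ell).$$

It remains to note that $\langle\lambda,a(t_k,v)\rangle\ge0$ and $\langle\lambda,a(t_k,u_k)\rangle\le C\ell$.

(b) Let $\mu=\mu^N$ attain $\varepsilon_N$. Both symbols occur at nodes tending to $\tau_j$, so every limit of $\mu^N$ is orthogonal to all $a_j$. Hence $\mu^N\to\lambda/|\lambda|$ by (H2). At a spike we would have $\langle\mu,a_N(k,\bar u(t_k))\rangle\le-c$, which is impossible for large $N$.

In the $j$th window put $\psi_k:=\langle\mu,\Psi_k(f_--f_+)(x_k)\rangle$. Since $[f_\pm,f_--f_+]=g_j$, formula (3.3) gives

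$$ch\le\psi_{k+1}-\psi_k\le Ch.$$

We have $\psi_k\ge-\varepsilon_N-Ch$ at each $+$ node and $\psi_k\le\varepsilon_N+Ch$ at each $-$ node. Comparing the two ends of the mixing zone proves the bound for $W_j$.

Both symbols occur within $W_j+h$ of $\sigma_j$, so $\psi_k=O(\varepsilon_N+h)$ at the node $\sigma_j$. Applying (3.1) with the reference control $u^\sigma$, we get $|\nabla F(\sigma)^*\mu|\le C(\varepsilon_N+h)$. On the other hand,

$$\nabla F(\sigma)^*\mu=A^*\mu+|\lambda|^{-1}\nabla^2\langle\lambda,F\rangle(\tau)z+o(|z|)+O(h).$$

Take the scalar product with the orthogonal projection $z'$ of $z$ onto $\ker A$. Since $|z-z'|\le C|Az|$, condition (H4) yields $|z'|\le C(\varepsilon_N+h+|Az|)+o(|z|)$. The last estimate follows. □

**Lemma 3.6 (optimal mixing zones).** *Let $\bar u^N$ be optimal and have no spikes, and let $N$ be large.*

(a) *If $\bar u$ is rigid, then $M_j=0$ for all $j$.*

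(b) *If $\bar u$ is fragile, then $hM_j\le CW_j$ for all $j\ge1$. If in addition some $M_j\to\infty$, the sequence is not proper.*

**Proof.** (a) By (3.2), undoing any exchange would decrease every component of $\Phi_N$.

(b) Suppose that $\alpha_j^\pm<0$ and $M_j>0$. Let $(k,k+1)$ be the first pair of adjacent nodes in the window with values $(+,-)$, and let $l$ be the last $-$ node. The values at $(l,l+1)$ are $(-,+)$. If $l\ge k+2$, we can undo the exchange at $k$ and make an exchange at $l$. By (3.2) and (3.3), this changes $\Phi_N$ by

$$h^2\big(\Psi_lg_j(x_l)-\Psi_kg_j(x_k)\big)+O(h^3)\le h^3\big(C-c(l-k)\big)\mathbf 1.$$

Optimality forces $l-k<L$ for a fixed integer $L$. Thus the mixing zone contains fewer than $L$ symbols $-$, and $M_j\le LW_j/h$.

If $M_j\to\infty$, the run of symbols $+$ ending at $k$ has length tending to infinity. Then $u_{l-L}=u_{l+L}=+$ while $u_l=-$, which violates properness.

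If $\alpha_j^\pm>0$, we instead undo the last exchange and make one just before the first $+$. The same argument shows that all symbols $+$ in the zone lie among its first $L$ nodes, and both conclusions follow. □

## 4 AMP with Sharp Error Estimates

In this section $\bar u$ is regular and $s>m$. After permuting the coordinates of $\mathbb R^s$, write $A=A_1(I,B)$, where $A_1^c$ is invertible and $B$ is an $m\times(s-m)$ matrix. We call the entries of $B$ the *jump ratios*. Split $z=(z_1,z_2)$ accordingly, and put

$$\rho:=h^{\frac s{s+m}},\qquad\eta:=\rho^{-2}(z_1+Bz_2),\qquad\xi:=\rho^{-1}z_2.$$

By Lemma 3.4, a feasible control with $Y_0\le\rho^2$ has its switching times in a box with $m$ sides of order $\rho^2$ and $s-m$ sides of order $\rho$. Our choice of $\rho$ makes the volume of this box comparable to $h^s$.

As $\sigma$ runs through $h\mathbb Z^s$, the point $(\eta,\xi)$ runs through

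$$\Lambda_N:=D_N(\mathbb Z^s-N\tau-\zeta),\qquad D_N:=\begin{pmatrix}N^{\frac{s-m}{s+m}}I&0\\0&N^{-\frac m{s+m}}I\end{pmatrix}\begin{pmatrix}I&B\\0&I\end{pmatrix}.$$

Note that $\det D_N=1$. Let $R_N$ be the covering radius of $D_N\mathbb Z^s$, and let $\ell_N$ be the length of its shortest nonzero vector. A volume comparison and Minkowski's second theorem give

$$c\le R_N\le C\ell_N^{1-s}.\tag{4.1}$$

**Theorem 4.1 (AMP with an error estimate).** *Let $\bar u$ be regular with $s>m$, and suppose that $R_N^2h^{(s-m)/(s+m)}\to0$. Then every sequence of optimal controls satisfies the AMP, and for all large $N$*

$$\varepsilon(\bar u^N,\lambda)\le CR_N^2\,h^{\frac{s-m}{s+m}},\qquad|Y(\bar u^N)|\le CR_N^2\,h^{\frac{2s}{s+m}}.$$

*The numbers $R_N$ are bounded if $B$ is badly approximable, that is, if $|k_1+Bk_2|^m|k_2|^{s-m}\ge c$ for all integer vectors with $k_2\ne0$.*

**Proof.** For $K\ge1$ define $\eta^0$ by $A_1^c\eta^0=-KR_N^2\mathbf 1$. Choose a point of $\Lambda_N$ within $R_N$ of $(\eta^0,0)$. Since $R_N\rho\to0$, for large $N$ the corresponding switching times satisfy $|z|\le CR_N\rho$, with $C$ independent of $K$. By (3.5),

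$$Y(u^\sigma)=\rho^2A_1\eta^0+O(R_N^2\rho^2),$$

again with a constant independent of $K$. For a large fixed $K$ this control is feasible.

Hence Lemma 3.4 applies to $\bar u^N$ with $\Delta_N=CR_N^2\rho^2=o(h)$. It gives the bound for $Y$, and thus the slackness condition in (1.1). It also gives $M_0=0$, $W\le C\Delta_N/h$, and $|z|\le C\Delta_N^{1/2}\le C\Delta_N/h$. Lemma 3.5(a) now proves the error estimate.

The diagonal factor in $D_N$ preserves $|\eta|^m|\xi|^{s-m}$. So $\ell_N\ge c$ for badly approximable $B$, and (4.1) applies. □

To prove sharpness we need the distribution of $\Lambda_N$. Let $\mathcal L$ be the space of lattices of covolume one in $\mathbb R^s$, with its invariant probability measure. Let $\mathcal G$ be the space of their translates, called *grids*. Its invariant probability measure is obtained by choosing $L\in\mathcal L$ at random and translating it by a uniform element of $\mathbb R^s/L$.

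The *logarithmic mean* of a sequence $b_N$ is the limit of $(\log n)^{-1}\sum_{N\le n}b_N/N$. Logarithmic densities of sets are defined through their indicators. Call $(\tau,B)$ *typical* if:

**(T1)** $R_N=N^{o(1)}$;

**(T2)** for all $\zeta$ and all $\chi\in C_c(\mathcal G)$, the logarithmic mean of $\chi(\Lambda_N)$ equals $\int_{\mathcal G}\chi$.

**Lemma 4.2 (typical switching data).** *Lebesgue almost every pair $(\tau,B)$ is typical.*

**Proof.** Define $D_N$ for real $N\ge1$ by the same formula. For almost every $B$, the orbit $D_{e^t}\mathbb Z^s$ is equidistributed in $\mathcal L$: the time average of each function in $C_c(\mathcal L)$ converges to its integral [12, (1.4)–(1.6)]. Fix such a $B$.

Suppose that $\ell_{e^t}\le e^{-2\delta t}$ for some $\delta>0$ and arbitrarily large $t$. On $[t,(1+\delta)t]$ the shortest vector then has length at most $e^{-\delta t}$. The orbit thus spends a fixed fraction of its time outside any given compact set, contrary to equidistribution. Now (T1) follows from (4.1).

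Fix $\chi\in C_c(\mathcal G)$ and $\delta>0$. Let $\bar\chi(L)$ be the mean of the periodic function $y\mapsto\chi(L+y)$; then $\bar\chi\in C_c(\mathcal L)$. These periodic functions are uniformly bounded and equicontinuous, and they vanish for $L$ outside a compact set. Convolve them with an approximate identity whose Fourier transform has compact support. This approximates them within $\delta$ by trigonometric polynomials with the same means, bounded coefficients, and a bounded number of terms.

On the block $l^4\le N<(l+1)^4$ we have $D_ND_{l^4}^{-1}\to I$ as $l\to\infty$. On this block, therefore,

$$\Big|\chi(\Lambda_N)-\bar\chi(D_{l^4}\mathbb Z^s)-\sum_{k\in K_l}b_{k,l}\,e^{2\pi i\langle k,N\tau+\zeta\rangle}\Big|\le\delta+o(1).$$

The sets $K_l\subset\mathbb Z^s\setminus\{0\}$ have bounded cardinality, the coefficients are bounded, and neither depends on $\tau$ or $\zeta$.

The set of $\tau\in[0,1]^s$ such that $\operatorname{dist}(\langle k,\tau\rangle,\mathbb Z)<l^{-2}$ for some $k\in K_l$ has measure $O(l^{-2})$. By the Borel-Cantelli lemma, almost every $\tau$ lies in only finitely many of these sets. For such $\tau$, each exponential has sum $O(l^2)$ over the block, whose length exceeds $4l^3$. Thus the block average of $\chi(\Lambda_N)$ is within $\delta+o(1)$ of $\bar\chi(D_{l^4}\mathbb Z^s)$, uniformly in $\zeta$.

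The weights $1/N$ are asymptotically constant on each block. Summing over the blocks gives Riemann sums for the time average of $\bar\chi$, which tends to $\int_{\mathcal G}\chi$. A countable dense family of functions $\chi$, a sequence $\delta\downarrow0$, and Fubini's theorem complete the proof. □

We can now define the limiting problem. With $z_\xi:=(-B\xi,\xi)\in\ker A$, put

$$y(\eta,\xi,r):=A_1\eta+\tfrac12\nabla^2F(\tau)(z_\xi,z_\xi)+\sum_{j=1}^sr_jc_j,$$

$$\Gamma(\Lambda):=\min\big\{y_0(\eta,\xi,r)\ \big|\ (\eta,\xi)\in\Lambda,\ r\ge0,\ y^c(\eta,\xi,r)\le0\big\}.\tag{4.2}$$

This problem is feasible for every grid, since we can take $\xi$ bounded and $A_1^c\eta$ very negative. By (H2)–(H4), feasible points satisfy $y_0\ge c(|\xi|^2+|r|+|y^c|)$. As $A_1^c$ is invertible, they also satisfy

$$y_0\ge c\big(|\eta|+|\xi|^2+|r|\big).\tag{4.3}$$

So the minimum is attained, and $0<\Gamma(\Lambda)<\infty$ unless $0\in\Lambda$.

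Write $p_N\lesssim q_N$ if, for every sequence $\omega_N\to\infty$, the set $\{N\mid p_N>\omega_Nq_N\}$ has logarithmic density zero. Write $p_N\approx q_N$ if both $p_N\lesssim q_N$ and $q_N\lesssim p_N$.

**Theorem 4.3 (limit law and sharp exponents).** *Let $\bar u$ be regular with $s>m\ge1$, let $(\tau,B)$ be typical, and let $\bar u^N$ be any optimal controls.*

(a) *For every bounded continuous function $\chi$ on $\mathbb R$, the logarithmic mean of*

$$\chi\Big(h^{-\frac{2s}{s+m}}(V_N-V-\kappa h)\Big)$$

*equals $\int_{\mathcal G}\chi\circ\Gamma$.*

(b) *We have $\varepsilon(\bar u^N)\le h^{\frac{s-m}{s+m}-o(1)}$ for all large $N$, and*

$$h^{\frac s{s+m}}\lesssim\varepsilon(\bar u^N)\lesssim h^{\frac{s-m}{s+m}}.$$

(c) *If $\bar u$ is rigid, then $\varepsilon(\bar u^N)\approx h^{s/(s+m)}$.*

(d) *If $\bar u$ is fragile, then $\varepsilon(\bar u^N)\approx h^{(s-m)/(s+m)}$. Moreover, $\bar u^N$ is not proper along any set of positive upper logarithmic density.*

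**Proof.** The first assertion of (b) follows from Theorem 4.1 and (T1). We prove the rest in three steps.

*Step 1: reduction to convergent grids.* Let $\mathcal C:=-\mathbb R^m_+-\operatorname{cone}\{c_1^c,\dots,c_s^c\}$. Call a grid *good* if each of its points has $\xi\ne0$ and has $y^c(\eta,\xi,0)$ outside the boundaries of $\mathcal C$ and $-\mathbb R^m_+$. The excluded points form a null set in $\mathbb R^s$, so almost every grid is good.

Every set $\mathcal N$ of positive upper logarithmic density contains a sequence along which $\Lambda_N$ converges to a good grid. Indeed, otherwise the closed set of accumulation points of $\{\Lambda_N\mid N\in\mathcal N\}$ is null. Take $\chi\in C_c(\mathcal G)$ supported in its complement, with $0\le\chi\le1$ and integral close to one. Then $\chi(\Lambda_N)=0$ for all large $N\in\mathcal N$, contradicting (T2).

*Step 2: the optimal value.* Suppose that $\Lambda_N\to\Lambda$ along a subsequence, with $\Lambda$ good. At a minimizer of (4.2), the vector $y^c(\eta,\xi,0)$ lies in $\mathcal C$, and hence in its interior. Thus $y^c(\eta,\xi,\tilde r)<0$ for some $\tilde r\ge0$. Convex combinations in $r$ give strictly feasible points with cost arbitrarily close to $\Gamma(\Lambda)$. Together with (4.3), this shows that $\Gamma$ is continuous at $\Lambda$.

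Fix such a strictly feasible point $(\eta,\xi,r)$. Choose $\sigma\in h\mathbb Z^s$ whose rescaled coordinates tend to $(\eta,\xi)$. In the $j$th window of $u^\sigma$, move the last $-$ to the right by $M_j:=\lfloor r_j\rho^2/h^2\rfloor$ places. This is possible because $W_j=hM_j=O(\rho^2/h)\to0$. Since $h=o(\rho)$, Lemma 3.3 gives $Y/\rho^2\to y(\eta,\xi,r)$. Therefore

$$\limsup Y_0(\bar u^N)/\rho^2\le\Gamma(\Lambda).$$

Now apply Lemma 3.4 to $\bar u^N$ with $\Delta_N=C\rho^2=o(h)$. There are no spikes. The rescaled coordinates $(\eta_N,\xi_N)\in\Lambda_N$ and the numbers $r_j^N:=h^2M_j/\rho^2$ are bounded, and $W\le C\rho^2/h\to0$. By Lemma 3.3,

$$Y(\bar u^N)/\rho^2=y(\eta_N,\xi_N,r^N)+o(1).$$

Every accumulation point of $(\eta_N,\xi_N,r^N)$ is therefore feasible for (4.2), and the upper bound makes it a minimizer. Thus $Y_0(\bar u^N)/\rho^2\to\Gamma(\Lambda)$.

By Step 1, the difference $\rho^{-2}(V_N-V-\kappa h)-\Gamma(\Lambda_N)$ tends to zero in logarithmic density. Since $\Gamma$ is continuous almost everywhere, (a) follows from (T2).

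*Step 3: the error.* Along the same subsequence, Lemma 3.5(a) gives $\varepsilon(\bar u^N)\le C\rho^2/h\to0$. All accumulation points have $\xi\ne0$, so $|z|\ge c\rho$. Since $h+|Az|=o(\rho)$, Lemma 3.5(b) gives $\varepsilon(\bar u^N)\ge c\rho$.

In the rigid case $W=0$ by Lemma 3.6(a), and so $\varepsilon(\bar u^N)\le C\rho$.

In the fragile case every minimizer of (4.2) has $r\ne0$. For if $r=0$, goodness gives $y^c<0$, and adding a small multiple of a vector $c_j$ with negative cost component lowers the cost. Hence $\max_jM_j\ge c\rho^2/h^2\to\infty$. By Lemma 3.6(b), the subsequence is not proper and $W\ge c\rho^2/h$. Since $h=o(\rho^2/h)$, Lemma 3.5(b) gives $\varepsilon(\bar u^N)\ge c\rho^2/h$.

If any remaining assertion in (b)–(d) failed, Step 1 would provide a subsequence contradicting these conclusions. □

By Example 3.2, both (c) and (d) occur for all $s>m\ge1$ and all typical switching data. In case (d) the AMP holds although its properness hypothesis fails. For regular solutions that are neither rigid nor fragile, we do not determine the exact order of the error within the range in (b).

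## 5 AMP for Resonant Processes

Let $\bar u$ be regular with $s=m$. Then $A^c\mathbb Z^m$ is a lattice, so shifts of the switches can repair the constraints only to order $h$. A single spike has an effect of the same order and may be profitable.

Let $S\subset\mathbb R^{1+m}$ be the closure of the set of finite sums of needle vectors, and put

$$S_0:=A\mathbb Z^m+\operatorname{cone}\{c_1,\dots,c_m\},\qquad S_+:=S_0+\mathbb R^{1+m}_+.$$

The last two sets are closed, because $A^*\lambda=0$, $\lambda>0$, and $\langle\lambda,c_j\rangle>0$. We have $S_0\subset S$. Indeed, $\pm a_j$ are needle vectors, and for $r\ge0$

$$q\big(a(\tau_j+r/q,v_{j-1})-a_j\big)\to rc_j\quad\text{as }q\to\infty.$$

Call a needle vector $a$ *costly* if $\langle\lambda,a\rangle>0$. The counterpart of (4.2) is the group problem

$$\Gamma_0(\theta):=\min\{y_0\mid y\in S-A\theta,\ y^c\le0\},\qquad\theta\in\mathbb R^m/\mathbb Z^m.$$

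The minimum exists because $A\mathbb Z^m\subset S$ and $\langle\lambda,y\rangle\ge0$ on $S$. Put $\theta_N:=N\tau+\zeta\pmod{\mathbb Z^m}$. In this section density means natural density.

**Theorem 5.1 (AMP with as many switches as constraints).** *Let $\bar u$ be regular with $s=m$, let $1,\tau_1,\dots,\tau_m$ be rationally independent, and let $\bar u^N$ be any optimal controls.*

(a) *The difference $N(V_N-V)-\kappa-\Gamma_0(\theta_N)$ tends to zero in density.*

(b) *If every costly needle vector lies in the interior of $S_+$, then the AMP holds.*

(c) *If some needle vector lies outside $S_+$, then $\varepsilon(\bar u^N)\ge c$ on a set of $N$ of positive density.*

(d) *If $\bar u$ is fragile, then $\varepsilon(\bar u^N)$ does not tend to zero along any set of positive upper density.*

**Proof.** We begin with two observations. First, let $u^N\to\bar u$, $y\in S$, and $\delta>0$. By (1.2), for large $N$ we can alter a bounded number of nodes so that $\Phi_N$ changes by a vector within $\delta h$ of $hy$. Any one prescribed node can be avoided. We call this *adding $y$* to the control.

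Second, since $A$ is injective, Lemma 3.4 shows that $z/h$, $M_0$, $hM_j$, and $Y/h$ are bounded for optimal controls. Lemma 3.3 then gives

$$Y(\bar u^N)/h=Az/h+Z/h+o(1),\qquad z/h\in\mathbb Z^m-\theta_N.\tag{5.1}$$

(a) Put $\pi(b):=\min\{y_0\mid y\in S,\ y^c\le b\}$, so that $\Gamma_0(\theta)=\pi(A^c\theta)-(A\theta)_0$. The function $\pi$ is nonincreasing in each variable and hence continuous almost everywhere. By Weyl's theorem, $\theta_N$ is equidistributed. As in Step 1 of the preceding proof, it suffices to treat subsequences on which representatives of $\theta_N$ converge to a continuity point $\theta$.

Take $u^\sigma$ with $z=-h\theta_N$, and add to it a minimizer for $\pi(A^c\theta-\delta\mathbf 1)$. If this is done accurately enough, the resulting control is feasible. Letting $\delta\downarrow0$ gives $\limsup Y_0(\bar u^N)/h\le\Gamma_0(\theta)$.

Conversely, (3.6) and (5.1) place $Y(\bar u^N)/h$ within $Cw+o(1)$ of $S-A\theta$. The constant is independent of $w$, because shrinking a window cannot increase $M_j$ for $j\ge1$. Letting $w\downarrow0$, we see that every accumulation point belongs to $S-A\theta$. It also has nonpositive constraint part. This proves the opposite inequality.

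(b) Suppose that $\varepsilon(\bar u^N,\lambda)\not\to0$. Since

$$a_N(k,v)=a(t_k,v)-a(t_k,\bar u^N_k)+o(1),$$

along a subsequence there are nodes at which $a(t_k,\bar u^N_k)$ tends to a costly vector $a$. By assumption, $y<a$ for some $y\in S_0$. Resetting this node and adding $y$ decreases every component of $\Phi_N$, a contradiction. The slackness condition follows from $Y=O(h)$.

(c) Let the needle vector $a$ lie outside $S_+$. Choose $\delta>0$ with $a+3\delta\mathbf 1\notin S_+$. For a set of $N$ of positive density, $\theta_N$ has a representative satisfying

$$a^c+\delta\mathbf 1<A^c\theta_N<a^c+2\delta\mathbf 1.$$

For large such $N$, adding $a$ to the control $u^\sigma$ with $z=-h\theta_N$ gives a feasible control. Hence

$$y^N:=Y(\bar u^N)/h+A\theta_N\le a+2\delta\mathbf 1,$$

where the cost component is bounded by optimality and the others by feasibility.

Suppose that $\varepsilon(\bar u^N)\to0$ along a subsequence of this set. By Lemma 3.5(b), there are no spikes and $W\to0$. Then (3.6) and (5.1) give $\operatorname{dist}(y^N,S_0)\to0$. This implies $a+3\delta\mathbf 1\in S_+$, a contradiction.

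(d) Suppose that $\varepsilon(\bar u^N)\to0$ along a set of positive upper density. Pass to a subsequence with $\theta_N\to\theta$, where no vector $A^c(k-\theta)$, $k\in\mathbb Z^m$, has a zero component. This is possible because the requirement excludes only a null set of $\theta$.

By Lemmas 3.5(b) and 3.6(b), there are no spikes and $hM_j\le CW\to0$. Thus $Z=o(h)$. Along a further subsequence, (5.1) gives $Y/h\to A(k-\theta)$ for some $k$. The constraint part of this limit is nonpositive, and hence strictly negative. Adding a small multiple of a vector $c_j$ with negative cost component now contradicts optimality. □

Assertions (b) and (c) leave undecided only the case where all needle vectors lie in $S_+$ and a costly one lies on its boundary. Assertion (d) applies to very simple problems.

**Example 5.2 (AMP fails for all optimal controls).** *For the problem*

$$\text{maximize}\ \int_0^1\sqrt{1+t}\;u(t)\,dt\quad\text{subject to}\quad\int_0^1e^tu(t)\,dt\le1,\quad u(t)\in\{0,1\},$$

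*no choice of optimal controls of the Euler approximations satisfies the AMP along a set of $N$ of positive upper density.*

**Proof.** The system has the form in Example 3.2 with $b(t)=(-\sqrt{1+t},\,e^t)$. Put $\tau_1=\log2$ and $\lambda_1=\frac12\sqrt{1+\log2}$. The function $e^{-t}\sqrt{1+t}$ has negative derivative, so $\langle\lambda,b\rangle$ has a single simple zero, at $\tau_1$. Hence the indicator of $[0,\log2)$ is a regular solution with $s=m=1$. It is fragile because $\dot b_0<0$ and $\ddot b>0$. Since $\log2$ is irrational, Theorem 5.1(d) applies. □

We finish with the converse to Theorem 2.2. Here $s\ge m$ is arbitrary and the cost is not given in advance. Note that the constraint parts of the needle vectors do not depend on it.

**Theorem 5.3 (necessity of nonresonance).** *Let $U$ be finite, and let the system and $\varphi_1,\dots,\varphi_m$ be $C^\infty$. Let $\bar u$ be a bang-bang control for which all constraints are active and $A^c$ has rank $m$. Suppose that the constraint part of some needle vector lies outside the closure of $A^c\mathbb Z^s$. Then there are a smooth Bolza cost for which $\bar u$ is regular, and perturbations $\gamma_{iN}=O(h)$, such that every sequence of optimal controls converges to $\bar u$ and satisfies*

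$$\liminf_{N\to\infty}\varepsilon(\bar u^N)>0.$$

**Proof.** By continuity, we may take the needle vector to be $a(t^*,v^*)$ with $t^*$ interior to an arc. Let $d>0$ be the distance from its constraint part to $A^c\mathbb Z^s$.

For $\delta>0$, use a partition of unity to choose a function $\ell(t,v)$, smooth in $t$, with the following properties:

- The gap $\ell(t,v)-\ell(t,\bar u(t))$ is positive for $v\ne\bar u(t)$, except at the pairs $(\tau_j,v_{j-1})$.
- Near $\tau_j$ we have $\ell(t,v_{j-1})-\ell(t,v_j)=t-\tau_j$.
- The gap at $(t^*,v^*)$ equals $\delta$.

Take the cost

$$\int_0^1\ell(t,u(t))\,dt-\sum_{i=1}^m\varphi_i(x(1)).$$

For $\lambda=\mathbf 1$ the Lagrangian is $\int\ell\,dt$, so $\bar u$ is regular for the same reasons as in Example 3.2. For every discrete control $u$,

$$e(u):=\langle\mathbf 1,\Phi_N(u)-\Phi_N(\bar u)\rangle=h\sum_k\big[\ell(t_k,u_k)-\ell(t_k,\bar u(t_k))\big]\ge0.$$

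Let $u^*$ be obtained from $\bar u$ by putting $v^*$ at a node nearest to $t^*$. Set $\gamma_{iN}:=\Phi_{N,i}(u^*)$, which is $O(h)$. Any optimal control satisfies $\Phi_N(\bar u^N)\le\Phi_N(u^*)$, and therefore

$$e(\bar u^N)+\|\Phi_N(u^*)-\Phi_N(\bar u^N)\|_1=e(u^*)=(\delta+o(1))h.\tag{5.2}$$

In particular $\bar u^N\to\bar u$.

Suppose that $\varepsilon(\bar u^N)\to0$ along a subsequence. The absence of spikes in Lemma 3.5(b) does not depend on the perturbations, and it holds for arbitrarily small windows. So $\bar u^N$ differs from $\bar u$ only by interchanging the two symbols at some $q$ nodes near the switches. Let $d_1,\dots,d_q$ be their distances to the corresponding switching times.

By (5.2), $\sum_id_i\le\delta+o(1)$. At most $2s$ of these distances lie in each interval $[kh,(k+1)h)$, and so $hq^2\le C\delta+o(1)$. By (1.2) and (3.1), the $i$th alteration changes $\Phi_N^c$ by

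$$h\big(\pm a_j^c+O(d_i+h(q+1))\big).$$

Consequently, the vector

$$h^{-1}\big(\Phi_N^c(\bar u^N)-\Phi_N^c(\bar u)\big)$$

lies within $C\delta+o(1)$ of $A^c\mathbb Z^s$. Here $C$ does not depend on the cost, and hence not on $\delta$. By (5.2), the same vector lies within $\delta+o(1)$ of $a(t^*,v^*)^c$. Choosing $\delta<d/(C+1)$ gives a contradiction. □

Suppose that the constraint parts of *all* needle vectors generate a dense subgroup of $\mathbb R^m$. Then the hypothesis on the needle vector in Theorem 5.3 says exactly that $\bar u$ is resonant. In the setting of that theorem, nonresonance is therefore *necessary and sufficient* for the AMP to hold for all smooth costs, all perturbations, and all optimal sequences converging to $\bar u$. The excluded case is the one in which a nonzero linear functional takes only integer values on these constraint parts, as happens for $\dot x=u\in\{0,1\}$.
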